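\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\mbb}{\mathbb}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}

\begin{document}
\begin{frontmatter}

\title{Stability of nested distributed MPC: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained stability proof for the nested distributed model predictive controller of Baldivieso Monasterios, Hernandez and Trodden. One cost summation shows that the signals of both predictive controllers are square summable, and the remaining error obeys a stable system with a vanishing input. This proves the first part of the original theorem as stated, and asymptotic stability of the plant when the invariance-inducing control laws are continuous. The whole of the claimed region of attraction is obtained when these laws are also positively homogeneous, and for all other continuous laws after a fixed off-line dilation. An example shows that the second part of the original theorem is false if left unqualified.
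\end{abstract}

\end{frontmatter}

\section{Introduction}

Distributed model predictive control (MPC) divides the regulation of a large constrained plant among local controllers. When the subsystems are coupled through their dynamics, one way to avoid iteration between controllers is to regard the coupling as a disturbance and confine its effect to a tube~\citep{MSR05}. \citet{FS12} build such tubes around exchanged reference trajectories, \citet{RFF14} build them from robust control invariant (RCI) sets, and \citet{HT16} place two tube controllers in series.

This paper concerns the nested scheme of \citet{BHT17}, later carried over to coalitional control by \citet{BT20}. Each input is the sum of three terms, supplied by a nominal MPC controller, an ancillary MPC controller that reacts to the neighbours' plans, and an invariance-inducing law $\mu_i$. The main theorem of \citet[Theorem~11]{BHT17} asserts asymptotic stability (i) of the two predictive controllers and (ii) of the plant, with the nominal feasible set as region of attraction. Its proof first argues that a Minkowski sum of two feasibility regions and an RCI set is invariant. It then treats two value functions as Lyapunov functions, uses the convergence of the disturbance forecasts, and ends with a passage to the limit that is asserted without proof.

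We take a more direct route. After initialization, neither predictive controller uses the measured state, so the closed loop is a cascade. A single lemma serves both controllers and bounds the energy of all their signals, and a single telescoping estimate carries this bound to the plant. The argument needs no analysis of feasibility regions, no convergence of forecasts, and neither the controllability nor the weak-coupling assumption of the original (its Assumptions~1 and~3). It invokes no external result. It also proves Lyapunov stability, where the original argument addresses only convergence.

Part~(i) is obtained in full. Part~(ii) is not obtained exactly as printed, because in that form it is false, for two separate reasons. First, the passage to the limit needs some regularity of $\mu_i$; we assume continuity. Second, when a controller falls back on an old forecast, the error can leave the RCI set, so the behaviour of $\mu_i$ outside that set matters. For continuous laws, we prove asymptotic stability, and convergence on every run that stays in the RCI set, as the original supposes all runs do. We recover the entire region of attraction by a dilation of $\mu_i$, which leaves linear and other positively homogeneous laws unchanged.

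The ingredients are classical. The shifted-sequence argument is standard~\citep{RM09}, and stability through an enforced cost decrease appears in \citet{SMR99}. The final estimate is a discrete-time form of the converging-input converging-state property~\citep{Sontag03}. \citet{RFF14} use dilations of an RCI set to define a decentralized law. Our example adapts two known effects: the fragility of discontinuous feedback~\citep{GMTT04} and destabilization by decaying inputs~\citep{TH04}.

Sections~\ref{sec:problem} and~\ref{sec:scheme} recall the problem and the controller. The whole stability proof is in Section~\ref{sec:stab}. Section~\ref{sec:select} discusses the dilation, and Section~\ref{sec:example} gives the counterexample.

\emph{Notation:} $|\cdot|$ is the Euclidean norm of a vector or of a finitely supported sequence, and $\oplus$ is Minkowski addition. A PC-set is a compact convex neighbourhood of the origin. The tail of $\mb{w}=\{w(0),w(1),\dots\}$ is $\sigma\mb{w}=\{w(1),w(2),\dots\}$. Dropping a subsystem index means stacking vectors or taking the product of sets. The letter $c$ denotes constants that depend only on the problem data and may change between occurrences.

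\section{Problem Statement}\label{sec:problem}

The plant $x^+=Ax+Bu$ consists of the subsystems
\begin{equation*}
x_i^+=A_{ii}x_i+B_{ii}u_i+\sum_{j\neq i}(A_{ij}x_j+B_{ij}u_j),
\end{equation*}
for $i=1,\dots,M$. Subsystem $i$ has state and input constraint sets $\mbb{X}_i$ and $\mbb{U}_i$, and a stage cost $\ell_i(x_i,u_i)$.

\begin{assum}\label{as:basic}
The sets $\mbb{X}_i$ and $\mbb{U}_i$ are PC-sets, and each $\ell_i$ is a positive definite quadratic form.
\end{assum}

For a family $\theta=(\theta_i^x,\theta_i^u)_i$ of non-negative factors, write
\begin{equation*}
\mbb{Z}_i(\theta)\triangleq\theta_i^x\mbb{X}_i\times\theta_i^u\mbb{U}_i,\quad
\mbb{W}_i(\theta)\triangleq\bigoplus_{j\neq i}[A_{ij}\ B_{ij}]\,\mbb{Z}_j(\theta).
\end{equation*}
Sums and inequalities of such families are componentwise. These sets grow with $\theta$, and convexity gives $\mbb{W}_i(\theta)\oplus\mbb{W}_i(\theta')=\mbb{W}_i(\theta+\theta')$.

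\section{Nested Distributed MPC}\label{sec:scheme}

This section restates the controller of \citet{BHT17}. Its parameters are families $\alpha$ and $\beta$ of factors in $(0,1]$, horizons $H\geq N$, and the laws $\mu_i$. (The original recommends $H\geq N+1$.)

\subsection{Main and ancillary optimal control problems}

The two problems have a common form. The data are a state $y$ and a sequence $\mb{w}$ with $w(l)=0$ for $l\geq N$. Given a horizon $T\geq N$ and factors $\theta>0$, let
\begin{equation*}
V(y;\mb{w})=\min\sum_{l\geq0}\ell_i(y(l),v(l))
\end{equation*}
subject to $y(0)=y$ and
\begin{subequations}
\begin{align}
y(l+1)&=A_{ii}y(l)+B_{ii}v(l)+w(l), && l\geq0,\\
(y(l),v(l))&=0, && l\geq T,\\
(y(l),v(l))&\in\mbb{Z}_i(\theta), && l\geq0.\label{eq:set}
\end{align}
\end{subequations}
If the problem is feasible, compactness and strict convexity give a unique minimizer, which we call the \emph{plan}.

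The \emph{main problem} $\mbb{P}_i(\bar{x}_i)$ has $(T,\theta)=(N,\alpha)$, data $(\bar{x}_i,0)$ and value $\bar{V}_i(\bar{x}_i)$. Its set of feasible states is $\bar{\mc{X}}_i^N$. The \emph{ancillary problem} $\hat{\mbb{P}}_i(\bar{e}_i;\bar{\mb{w}}_i)$ has $(T,\theta)=(H,\beta)$, data $(\bar{e}_i,\bar{\mb{w}}_i)$ and value $\hat{V}_i(\bar{e}_i;\bar{\mb{w}}_i)$. (The original displays \eqref{eq:set} for the main problem from $l=1$, but uses it at $l=0$ as well.)

\subsection{Distributed control algorithm}

Controller $i$ starts from $\bar{x}_i=x_i(0)$, $\bar{e}_i=0$, the stored forecast $\bar{\mb{w}}_i=0$ and the budget $V_i^*=+\infty$. At each time $k$ it does the following.
\begin{enumerate}
\item Solve $\mbb{P}_i(\bar{x}_i)$ and share the plan $(\bar{\mb{x}}_i^0,\bar{\mb{u}}_i^0)$. Call its first input $\bar{u}_i$.
\item Form the new forecast $\bar{\mb{w}}_i^0=\sum_{j\neq i}(A_{ij}\bar{\mb{x}}_j^0+B_{ij}\bar{\mb{u}}_j^0)$.
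\item\label{st:test} If $\hat{\mbb{P}}_i(\bar{e}_i;\bar{\mb{w}}_i^0)$ is feasible with value at most $V_i^*$, \emph{accept} the forecast: overwrite $\bar{\mb{w}}_i$ by $\bar{\mb{w}}_i^0$, and $V_i^*$ by that value. Otherwise keep both. Let $\bar{f}_i$ be the first input of the plan for $\hat{\mbb{P}}_i(\bar{e}_i;\bar{\mb{w}}_i)$.
\item\label{st:apply} Apply $u_i=\bar{u}_i+\bar{f}_i+\mu_i(\hat{e}_i)$, where $\hat{e}_i\triangleq x_i-\bar{x}_i-\bar{e}_i$.
\item\label{st:update} With $\bar{w}_i$ denoting the first entry of $\bar{\mb{w}}_i$, update
\begin{align*}
\bar{x}_i^+&=A_{ii}\bar{x}_i+B_{ii}\bar{u}_i, & \bar{\mb{w}}_i^+&=\sigma\bar{\mb{w}}_i,\\
\bar{e}_i^+&=A_{ii}\bar{e}_i+B_{ii}\bar{f}_i+\bar{w}_i, & V_i^{*+}&=V_i^*-\ell_i(\bar{e}_i,\bar{f}_i).
\end{align*}
\end{enumerate}
No other step uses the outcome of Step~\ref{st:apply}. The signals $\bar{x},\bar{u},\bar{e},\bar{f}$ therefore do not depend on $\mu$.

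\section{Recursive feasibility and stability}\label{sec:stab}

We need two facts about the common problem.

\begin{lem}\label{lem:value}
Under Assumption~\ref{as:basic}, let $(y,\mb{w})$ be feasible data with plan $(y(l),v(l))_l$. Then $(y(1),\sigma\mb{w})$ is feasible, and
\begin{align}
V(y(1);\sigma\mb{w})&\leq V(y;\mb{w})-\ell_i(y,v(0)),\label{eq:shift}\\
V(y;\mb{w})&\leq c\,|(y,\mb{w})|^2.\label{eq:upper}
\end{align}
\end{lem}
\begin{pf}
The tail of the plan is admissible for $(y(1),\sigma\mb{w})$, which gives \eqref{eq:shift}. The equality constraints form a finite, solvable linear system, whose least-norm solution is a fixed linear function of $(y,\mb{w})$. For some $r>0$, this solution also satisfies \eqref{eq:set} whenever $|(y,\mb{w})|\leq r$, and its cost gives \eqref{eq:upper}. For $|(y,\mb{w})|>r$, \eqref{eq:upper} follows from $V\leq T\max_{\mbb{Z}_i(\theta)}\ell_i$.\qed
\end{pf}

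So that part~(i) of the theorem covers perturbations of both controller states, the next result allows $\bar{e}(0)\neq0$. Call $(\bar{x}(0),\bar{e}(0))$ \emph{feasible} if every $\mbb{P}_i(\bar{x}_i(0))$ and $\hat{\mbb{P}}_i(\bar{e}_i(0);0)$ is feasible. The algorithm's own choice $(x(0),0)$ is feasible exactly when $x(0)\in\bar{\mc{X}}^N$.

\begin{prop}[Recursive feasibility]\label{prop:energy}
Let Assumption~\ref{as:basic} hold, and let $(\bar{x}(0),\bar{e}(0))$ be feasible with norm $\rho$. Then $\bar{u}$ and $\bar{f}$ are defined at all times, and
\begin{equation}\label{eq:energy}
\sum_{k\geq0}\bigl|\bigl(\bar{x}(k),\bar{u}(k),\bar{e}(k),\bar{f}(k)\bigr)\bigr|^2\leq c\rho^2.
\end{equation}
\end{prop}
\begin{pf}
Step~\ref{st:update} preserves feasibility by Lemma~\ref{lem:value}, and Step~\ref{st:test} accepts only feasible data.

By \eqref{eq:shift} and \eqref{eq:upper}, both $\sum_k\ell_i(\bar{x}_i,\bar{u}_i)$ and the cost of every main plan are at most $\bar{V}_i(\bar{x}_i(0))\leq c\rho^2$. Forecasts are linear in these plans, so $|\bar{\mb{w}}_i^0|^2\leq c\rho^2$ at all times.

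Until controller $i$ first accepts a forecast (for all time, if it never does), the same reasoning bounds its accumulated ancillary cost and the current $|\bar{e}_i|^2$ by $c\rho^2$. By \eqref{eq:upper}, the first acceptance therefore sets $V_i^*\leq c\rho^2$. From then on
\begin{equation*}
V_i^*\geq\hat{V}_i(\bar{e}_i;\bar{\mb{w}}_i)\geq0,
\end{equation*}
since an acceptance makes the first inequality an equality, and Step~\ref{st:update} preserves it by \eqref{eq:shift}. The budget never rises, and it loses $\ell_i(\bar{e}_i,\bar{f}_i)$ at each time, so these costs also sum to at most $c\rho^2$. Positive definiteness of $\ell_i$ gives \eqref{eq:energy}.\qed
\end{pf}

We turn to the plant, and write $F(y)\triangleq Ay+B\mu(y)$. The next two assumptions are Assumptions~7, 8 and~10 of \citet{BHT17}. The RCI sets are taken to be compact and to contain the origin, as in their design.

\begin{assum}[Invariance]\label{as:rci}
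There are factors $\xi\geq0$ with $\alpha+\beta+\xi\leq1$, and compact sets $\hat{\mc{R}}_i\ni0$, such that every $y\in\hat{\mc{R}}_i$ satisfies $(y,\mu_i(y))\in\mbb{Z}_i(\xi)$ and
\begin{equation*}
\{A_{ii}y+B_{ii}\mu_i(y)\}\oplus\mbb{W}_i(1-\alpha)\subseteq\hat{\mc{R}}_i.
\end{equation*}
\end{assum}

\begin{assum}[Decentralized stabilizability]\label{as:stab}
For $y^+=F(y)$, the origin is a stable equilibrium that attracts every point of $\hat{\mc{R}}$.
\end{assum}

The following assumption is not stated in the original. Section~\ref{sec:example} shows that it cannot be dropped.

\begin{assum}\label{as:cont}
Each $\mu_i$ is continuous on $\hat{\mc{R}}_i$.
\end{assum}

Finally, since the $\mbb{Z}_i(\beta)$ are PC-sets, we may fix $\gamma\geq1$ with
\begin{equation}\label{eq:gamma}
\mbb{Z}_i(1)\oplus(-\mbb{Z}_i(1))\subseteq\gamma\,\mbb{Z}_i(\beta)\quad\text{for all }i.
\end{equation}
Stability is understood relative to the feasible initial states, since the algorithm cannot start from any others.

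\begin{thm}[Asymptotic stability]\label{thm:main}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}[(i)]
\item The origin is asymptotically stable for the composite system with state $(\bar{x},\bar{e})$, and it attracts every feasible initial state.
\end{enumerate}
Suppose also that Assumptions~\ref{as:rci}--\ref{as:cont} hold.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item The origin is asymptotically stable for the plant, and $x(k)\to0$ from every $x(0)\in\bar{\mc{X}}^N$ for which $\hat{e}$ stays in $\hat{\mc{R}}$.
\item If Step~\ref{st:apply} uses the dilated laws $\gamma\mu_i(\cdot/\gamma)$, the origin is asymptotically stable for the plant with region of attraction $\bar{\mc{X}}^N$. In particular, this holds for the unchanged algorithm if the $\mu_i$ are positively homogeneous.
\end{enumerate}
\end{thm}
\begin{pf}
For (i), the terms of the series \eqref{eq:energy} are at most $c\rho^2$ and tend to zero.

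For (ii), put $\hat{x}=\bar{x}+\bar{e}$ and $\hat{u}=\bar{u}+\bar{f}$. Substituting $x=\hat{x}+\hat{e}$ and $u=\hat{u}+\mu(\hat{e})$ in the plant equation gives
\begin{equation}\label{eq:cascade}
\hat{e}^+=F(\hat{e})+d,\qquad d\triangleq A\hat{x}+B\hat{u}-\hat{x}^+,
\end{equation}
with $\hat{e}(0)=0$. By \eqref{eq:energy}, $\hat{x}(k)$ and $d(k)$ are bounded by $c|x(0)|$ and tend to zero. Only $\hat{e}$ remains to be treated.

\emph{Containment.} For $y\in\hat{\mc{R}}$, the coupling terms in the $i$th block of $F(y)$ sum to a point of $\mbb{W}_i(\xi)$. Since $\xi+\beta\leq1-\alpha$, Assumption~\ref{as:rci} gives
\begin{equation}\label{eq:inv}
F(\hat{\mc{R}})\oplus\mbb{W}(\beta)\subseteq\hat{\mc{R}}.
\end{equation}
By Step~\ref{st:update},
\begin{equation}\label{eq:d}
d_i=\sum_{j\neq i}(A_{ij}\hat{x}_j+B_{ij}\hat{u}_j)-\bar{w}_i\in\gamma\mbb{W}_i(\beta).
\end{equation}
The inclusion follows from \eqref{eq:gamma}, because the sum and $\bar{w}_i$ (zero, or an entry of some forecast) both lie in $\mbb{W}_i(1)$. In particular, $d$ lies in the span of $\mbb{W}(\beta)$. This set is a linear image of a PC-set, so it contains all small vectors of its span. Hence, for small $|x(0)|$, we have $d(k)\in\mbb{W}(\beta)$ for all $k$, and $\hat{e}$ stays in $\hat{\mc{R}}$ by \eqref{eq:inv}.

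\emph{Estimate.} Fix $\varepsilon>0$. Choose $\delta>0$ so that orbits of $F$ starting in $\hat{\mc{R}}$ with norm below $\delta$ keep norm at most $\varepsilon$. The relatively open sets $\{y\in\hat{\mc{R}}:|F^t(y)|<\delta\}$, $t\geq1$, cover $\hat{\mc{R}}$. If $K$ is the largest index in a finite subcover, then $|F^K|\leq\varepsilon$ on $\hat{\mc{R}}$. Let $\omega$ be a common modulus of continuity of $F^0,\dots,F^{K-1}$ on $\hat{\mc{R}}$.

Consider any run on which $\hat{e}$ stays in $\hat{\mc{R}}$. Set $\hat{e}=d=0$ at negative times, which respects \eqref{eq:cascade} because $F(0)=0$. The difference $\hat{e}(k)-F^K(\hat{e}(k-K))$ telescopes as
\begin{equation*}
\sum_{t=0}^{K-1}\Bigl[F^t\bigl(\hat{e}(k-t)\bigr)-F^t\bigl(F(\hat{e}(k-t-1))\bigr)\Bigr],
\end{equation*}
so \eqref{eq:cascade} yields
\begin{equation}\label{eq:estimate}
|\hat{e}(k)|\leq\varepsilon+\sum_{t=1}^{K}\omega\bigl(|d(k-t)|\bigr).
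\end{equation}
For small $|x(0)|$ the sum is at most $\varepsilon$ for every $k$, which proves stability. On any such run the sum tends to zero as $k\to\infty$, which proves convergence because $\varepsilon$ was arbitrary.

For (iii), the dilation replaces $F$ by $F_\gamma=\gamma F(\cdot/\gamma)$ and leaves $d$ unchanged. Multiplying \eqref{eq:inv} by $\gamma$ gives
\begin{equation*}
F_\gamma(\gamma\hat{\mc{R}})\oplus\gamma\mbb{W}(\beta)\subseteq\gamma\hat{\mc{R}}.
\end{equation*}
By \eqref{eq:d}, $\hat{e}$ stays in $\gamma\hat{\mc{R}}$ for \emph{every} $x(0)\in\bar{\mc{X}}^N$. On that set $F_\gamma$ inherits continuity, stability and attraction from $F$, so \eqref{eq:estimate} applies to every run.\qed
\end{pf}

\begin{rem}
If every forecast is accepted, \eqref{eq:d} reduces to $d_i=\sum_{j\neq i}(A_{ij}\bar{e}_j+B_{ij}\bar{f}_j)\in\mbb{W}_i(\beta)$. Then $\hat{e}$ stays in $\hat{\mc{R}}$, and the run converges without dilation. After a rejection, $d_i$ also contains the discrepancy between the new and stored forecasts. This term is not accounted for in the proof of Proposition~9 of \citet{BHT17}.
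\end{rem}

\section{Selection of the dilation constant}\label{sec:select}

Condition \eqref{eq:gamma} involves neither the dynamics nor the RCI sets. If the constraint sets are symmetric, one may take
\begin{equation*}
\gamma=2/\min_i\min\{\beta_i^x,\beta_i^u\}.
\end{equation*}
The original design obtains $\mu_i$ from the minimal selection of \citet{RKM07}. Dilating this law amounts to keeping its matrices and multiplying its disturbance set by $\gamma$, so no new design problem has to be solved.

Alternatively, the designed law can be kept on $\hat{\mc{R}}_i$ and only extended beyond it, provided that stabilizability is assumed for the extended law.

\begin{prop}
Let Assumptions~\ref{as:basic}, \ref{as:rci} and~\ref{as:cont} hold, with each $\hat{\mc{R}}_i$ a PC-set and $\mu_i(0)=0$. Extend $\mu_i$ by $\mu_i(ty)=t\mu_i(y)$ for $t\geq1$ and $y$ on the boundary of $\hat{\mc{R}}_i$. If the origin is globally asymptotically stable for the resulting $F$, then it is asymptotically stable for the plant, with region of attraction $\bar{\mc{X}}^N$.
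\end{prop}
\begin{pf}
The extension is continuous because the gauge of $\hat{\mc{R}}_i$ is. Write $\hat{\mbb{W}}_i=\mbb{W}_i(1-\alpha)$; taking $y=0$ in Assumption~\ref{as:rci} shows that $\hat{\mbb{W}}_i\subseteq\hat{\mc{R}}_i$. Each $y\in\gamma\hat{\mc{R}}_i$ equals $ty'$ with $y'\in\hat{\mc{R}}_i$, $1\leq t\leq\gamma$ and $\mu_i(y)=t\mu_i(y')$. Hence $(y,\mu_i(y))\in\gamma\mbb{Z}_i(\xi)$ and
\begin{equation*}
\{A_{ii}y+B_{ii}\mu_i(y)\}\oplus\gamma\hat{\mbb{W}}_i\subseteq t\hat{\mc{R}}_i\oplus(\gamma-t)\hat{\mbb{W}}_i\subseteq\gamma\hat{\mc{R}}_i.
\end{equation*}
As in \eqref{eq:inv}, it follows that $F(\gamma\hat{\mc{R}})\oplus\gamma\mbb{W}(\beta)\subseteq\gamma\hat{\mc{R}}$. Now apply \eqref{eq:d}, and then \eqref{eq:estimate} on $\gamma\hat{\mc{R}}$.\qed
\end{pf}

Constraint satisfaction is a separate matter from stability. Runs of the unchanged algorithm that keep $\hat{e}$ in $\hat{\mc{R}}$ have $(x_i,u_i)\in\mbb{Z}_i(\alpha+\beta+\xi)$, and so meet the constraints. With a dilated or extended law, we obtain $(x_i,u_i)\in\mbb{Z}_i(\alpha+\beta+\gamma\xi)$ on all runs. This guarantees the constraints if $\alpha+\beta+\gamma\xi\leq1$, and we make no claim about them otherwise.

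\section{Illustrative example}\label{sec:example}

This example plays no part in the proof. It shows that the original statement needs both corrections. Take $x_1,u_1\in\mbb{R}$, $x_2,u_2\in\mbb{R}^2$, $\mb{1}=(1,1)$ and
\begin{equation*}
x_1^+=x_1+u_1,\qquad x_2^+=u_2+\tfrac12x_1\mb{1}.
\end{equation*}
Every coordinate is constrained to $[-1,1]$. Let $\ell_i=|x_i|^2+|u_i|^2$, $N=2$ and $H=3$. For states and inputs alike, let $(\alpha_1,\beta_1,\xi_1)=(0.98,0.01,0.01)$ and $(\alpha_2,\beta_2,\xi_2)=(\frac14,\frac12,\frac14)$. Choose
\begin{align*}
\hat{\mc{R}}_1&=[-0.01,0.01], & \mu_1(y)&=-y,\\
\hat{\mc{R}}_2&=[-0.02,0.02]^2, & \mu_2(p,q)&=(\phi(p,q),0),
\end{align*}
where $\phi$ is continuous at the origin, $\phi(p,0)=0$ for all $p$, and $|\phi|\leq0.01$ on $\hat{\mc{R}}_2$.

All assumptions of \citet{BHT17} hold. Both subsystems are controllable, and each $\mbb{W}_i(1)$ lies in the interior of $\mbb{X}_i$. Assumption~\ref{as:rci} holds because $\mbb{W}_1(1-\alpha)=\{0\}$ and $\mbb{W}_2(1-\alpha)=[-0.01,0.01]\mb{1}$. Finally, $F$ is continuous at the origin, $F(0)=0$ and $F^3=0$, so Assumption~\ref{as:stab} holds globally.

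Start from $x_1(0)=2s$ and $x_2(0)=0$, with $0<s\leq0.45$, and put $s_k=3^{-k}s$. The main plan of subsystem~1 has states $\{\bar{x}_1,\bar{x}_1/3,0,\dots\}$. Thus $x_1(k)=2s_k$, and the new forecast for subsystem~2 at time $k$ is $\{s_k\mb{1},s_{k+1}\mb{1},0,\dots\}$. For the data that occur, the ancillary plan of subsystem~2 has inputs $-w(l)/2$, and
\begin{equation*}
\hat{V}_2(\bar{e}_2;\mb{w})=|\bar{e}_2|^2+\tfrac12|\mb{w}|^2.
\end{equation*}
The first forecast is accepted. Equality holds in \eqref{eq:shift}, so thereafter the budget equals the value of the stored problem. The stored forecast is $\{s_1\mb{1},0,\dots\}$ at time~1 and zero from time~2. Each new forecast has strictly larger norm and is rejected.

Consequently $d_2(0)=d_2(1)=0$, and $d_2(k)=s_k\mb{1}$ for $k\geq2$. For $k\geq3$ we have $x_2(k)=\hat{e}_2(k)=(p_k,s_{k-1})$, where
\begin{equation*}
p_3=s_2,\qquad p_{k+1}=\phi(p_k,s_{k-1})+s_k.
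\end{equation*}

\emph{Without continuity, stability can fail.} Let $\phi(p,q)=\min\{2|p|,0.01\}$ for $q\neq0$. Then $p_k\geq0.01$ for all large $k$, however small $s$ is. The origin is neither stable nor attractive.

\emph{With continuity alone, the region of attraction can be smaller than $\bar{\mc{X}}^N$.} Let $s=0.45$, so that $x(0)\in\bar{\mc{X}}^N$ and $\hat{e}_2(3)=(0.05,0.05)\notin\hat{\mc{R}}_2$. Take the continuous function
\begin{equation*}
\phi(p,q)=5000\,|q|\,\max\{p-0.02,0\}^2.
\end{equation*}
Suppose that $p_k\geq0.05\cdot3^{k-3}$, as is true for $k=3$. Then $p_k-0.02\geq p_k/2$ and $p_ks_{k-1}\geq1/400$, so $p_{k+1}\geq\frac{5000}{1600}p_k\geq3p_k$. By induction, the state diverges.

\section{Conclusions}

Nested distributed MPC was analysed as a cascade, using one energy bound for the predictive controllers and one perturbation estimate for the plant. The predictive controllers are asymptotically stable whatever the invariance-inducing laws. Under the original assumptions, the plant is asymptotically stable if these laws are continuous. Its region of attraction is then the whole nominal feasible set if they are also positively homogeneous, or are dilated off-line. The example shows that neither conclusion about the plant follows from the original assumptions alone.

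\begin{thebibliography}{99}

\bibitem[Baldivieso Monasterios et~al.(2017)]{BHT17}
P.R. Baldivieso Monasterios, B.~Hernandez and P.A. Trodden. Nested distributed model predictive control. \emph{IFAC-PapersOnLine}, 50(1), 2017. Statement numbers refer to arXiv:1610.09205.

\bibitem[Baldivieso-Monasterios and Trodden(2020)]{BT20}
P.R. Baldivieso-Monasterios and P.A. Trodden. Coalitional predictive control: consensus-based coalition forming with robust regulation. arXiv:2001.10240, 2020.

\bibitem[Farina and Scattolini(2012)]{FS12}
M.~Farina and R.~Scattolini. Distributed predictive control: a non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. \emph{Automatica}, 48(6), 2012.

\bibitem[Grimm et~al.(2004)]{GMTT04}
G.~Grimm, M.J. Messina, S.E. Tuna and A.R. Teel. Examples when nonlinear model predictive control is nonrobust. \emph{Automatica}, 40(10), 2004.

\bibitem[Hernandez and Trodden(2016)]{HT16}
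B.~Hernandez and P.~Trodden. Distributed model predictive control using a chain of tubes. arXiv:1603.02044, 2016.

\bibitem[Mayne et~al.(2005)]{MSR05}
D.Q. Mayne, M.M. Seron and S.V. Rakovi\'c. Robust model predictive control of constrained linear systems with bounded disturbances. \emph{Automatica}, 41(2), 2005.

\bibitem[Rakovi\'c et~al.(2007)]{RKM07}
S.V. Rakovi\'c, E.C. Kerrigan, D.Q. Mayne and K.I. Kouramas. Optimized robust control invariance for linear discrete-time systems: theoretical foundations. \emph{Automatica}, 43(5), 2007.

\bibitem[Rawlings and Mayne(2009)]{RM09}
J.B. Rawlings and D.Q. Mayne. \emph{Model Predictive Control: Theory and Design}. Nob Hill, 2009.

\bibitem[Riverso et~al.(2014)]{RFF14}
S.~Riverso, M.~Farina and G.~Ferrari-Trecate. Plug-and-play model predictive control based on robust control invariant sets. \emph{Automatica}, 50(8), 2014. arXiv:1210.6927.

\bibitem[Scokaert et~al.(1999)]{SMR99}
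P.O.M. Scokaert, D.Q. Mayne and J.B. Rawlings. Suboptimal model predictive control (feasibility implies stability). \emph{IEEE Trans. Automatic Control}, 44(3), 1999.

\bibitem[Sontag(2003)]{Sontag03}
E.D. Sontag. A remark on the converging-input converging-state property. \emph{IEEE Trans. Automatic Control}, 48(2), 2003. arXiv:math/0205016.

\bibitem[Teel and Hespanha(2004)]{TH04}
A.R. Teel and J.~Hespanha. Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials. \emph{IEEE Trans. Automatic Control}, 49(8), 2004.

\end{thebibliography}
\end{document}
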